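\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Traveling salesman problem across unevenly populated cities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $TSP_n$ be the length of the shortest cycle through $n$ independent nodes with density $f$ on the unit square. For fixed $f$, its mean is asymptotic to $\beta\sqrt{n}\int\sqrt{f}$. We find the best lower bound of this form that holds for all densities at once:
\[
\inf_f \frac{1+\E TSP_n}{\int\sqrt{f}} \sim 2\sqrt{\frac{n}{\log n}} \quad\text{as } n\to\infty.
\]
We obtain the corresponding exact constant in every dimension $d\ge2$. A similar loss occurs in Ganesan's planar model of dense, well-connected cities, where $f$ is fixed and the nodes have its normalized restriction $g_N$ to the cities. Over all such cities and all $f$ with $\sup f/\inf f\le R$, the infimum of the lower limit of the mean length divided by $\sqrt{n}\int\sqrt{g_N}$ is asymptotic to $\sqrt{8/\log R}$ as $R\to\infty$. In the planar examples, the population decays as the inverse square of the distance to a system of parallel roads.

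\vspace{0.1in}\noindent\textbf{Key words:} Traveling salesman problem, dense cities, non-uniform density, sharp lower bound.

\vspace{0.1in}\noindent\textbf{AMS 2020 Subject Classification:} Primary: 60D05; Secondary: 60C05, 90C27.
\end{abstract}

\section{Introduction}\label{intro}

In the random Euclidean traveling salesman problem (TSP), one samples $n$ nodes independently and asks for the length of the shortest cycle through them. The book of Steele (1997) gives the background. Beardwood, Halton and Hammersley (1959) proved that if the nodes have a fixed density $f$ on the unit square, then this length and its mean are asymptotic to
\begin{equation}\label{bhh}
\beta\sqrt{n}\int\sqrt{f},
\end{equation}
where $\beta\ge 5/8$ does not depend on $f$. In dimension $d$ the square roots become powers $1-1/d$.

Later work has narrowed the range of $\beta$; see Steinerberger (2015), Gaudio and Jaillet (2020) and Dong and Cao (2026). Su (2026) has obtained Gaussian fluctuations for a wide class of sampling laws. In all these results the law of a node stays fixed as $n$ grows.

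Ganesan (2018) studied a model in which it changes. The nodes are confined to $N$ small squares of side $r_n$, called cities, whose number and positions depend on $n$. If $f$ is bounded above and away from zero, and the cities are dense and well-connected, he shows that the mean length is of order $r_n\sqrt{nN}$. His lower bound comes from nearest neighbour distances. It requires no continuity of $f$, and its constant is of order $\inf f/\sup f$.

In this paper we determine how far that lower bound can be improved. The natural target is (\ref{bhh}), applied to the actual density of the nodes. We show that this target cannot be reached, even under all the hypotheses of the city model and with $\beta$ replaced by any positive absolute constant. We then prove that (\ref{bhh}) is a lower bound up to a logarithmic factor and an additive constant, with no assumption on the density or the cities, and we find the exact asymptotics of the factor. We know of no earlier lower bound in terms of $\int\sqrt f$ that is uniform over all densities.

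\subsection*{Model Description}
\subsubsection*{Structure of the cities}
We use the model of Ganesan (2018). Let $S=[0,1]^2$, and let $r_n,s_n>0$ be such that $(1-r_n)/(r_n+s_n)$ is an integer. The available \emph{cities} are the squares $(r_n+s_n)z+[0,r_n]^2$, $z\in\mathbb{Z}^2$, that lie in $S$. Choose $N=N(n)$ of them and let $A_n$ be their union. They are \emph{well-connected} if their labels $z$ form a connected subgraph of $\mathbb{Z}^2$.

Put $b_n=r_n\sqrt{nN}$. We call a sequence of such choices \emph{admissible} if, for large $n$, the cities are well-connected and $s_n>r_n\sqrt2$, and if
\begin{equation}\label{adm}
\frac{nr_n^2}{\log n}\longrightarrow\infty,\qquad \frac{n}{N^2}\longrightarrow0,\qquad \frac{Ns_n}{b_n}\longrightarrow0.
\end{equation}
These conditions imply everything that is assumed about the cities in Theorem~1 of Ganesan (2018) or used in its proof.

\subsubsection*{Nodes in the cities}
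Let $f$ be a density on $S$ with $\int_{A_n}f>0$. Its \emph{contrast} is $\sup f/\inf f$, which may be infinite. The nodes $X_1,\dots,X_n$ are independent, with density $g_N=f\mathbf{1}_{A_n}/\int_{A_n}f$, and $TSPC_n$ is the length of the shortest cycle through them. Define
\begin{equation}\label{Bn}
B_n=\sqrt{n}\int\sqrt{g_N},\qquad \phi_n=\frac{B_n}{b_n},\qquad \ell_n=1+\log\frac1{\phi_n}.
\end{equation}
Formula (\ref{bhh}) predicts the length $\beta B_n$. By the Cauchy--Schwarz inequality $\phi_n\le1$, with equality when the population is uniform over the cities.

For $R>1$ let
\[
\theta(R)=\inf\ \liminf_{n\to\infty}\frac{\E TSPC_n}{B_n},
\]
where the infimum is over all densities $f$ of contrast at most $R$, not depending on $n$, and all admissible sequences of cities. The argument of Ganesan (2018) gives $\theta(R)\ge c/R$ for a constant $c>0$.

\begin{Theorem}\label{city_thm}
There is an absolute constant $C$ such that for every $n\ge2$, every choice of cities and every density $f$ with $\int_{A_n}f>0$,
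\begin{equation}\label{city_low}
\E TSPC_n\ \ge\ \sqrt{\frac{2}{\ell_n}}\cdot\frac{B_n}{1+C\ell_n^{-1/5}}-r_n\sqrt N .
\end{equation}
Conversely, for every $R>1$ there are a density $f$ of contrast $R$, not depending on $n$, and an admissible sequence of cities for which
\begin{equation}\label{city_up}
\limsup_{n\to\infty}\frac{\E TSPC_n}{B_n}\le\sqrt{\frac{8}{2+\log R}}.
\end{equation}
Consequently,
\begin{equation}\label{theta}
\theta(R)\sim\sqrt{\frac{8}{\log R}}\quad\text{as }R\to\infty.
\end{equation}
\end{Theorem}

Thus an uneven population can make the tour shorter than predicted by an arbitrarily large factor, but this factor is at most of order $\sqrt{\log R}$. The constant in (\ref{theta}) is explicit, although $\beta$ is unknown. By (\ref{city_up}) we have $\theta(R)<5/8\le\beta$ for $R\ge e^{19}$. We do not know whether $\theta(R)<\beta$ for every $R>1$.

\subsection*{Unconstrained TSP}
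Without cities, we state the result in every dimension $d\ge2$. Let $TSP_n$ be the length of the shortest cycle through $n$ independent nodes with density $f$ on $[0,1]^d$. Write $\omega_k$ for the volume of the unit ball of $\mathbb{R}^k$, and set
\begin{equation}\label{gamma}
q=1-\frac1d,\qquad \phi(f)=\int f^q,\qquad \gamma_d=\left(\frac2q\right)^{q}\omega_{d-1}^{-1/d}.
\end{equation}
In particular $0<\phi(f)\le1$ and $\gamma_2=\sqrt2$.

\begin{Theorem}\label{free_thm}
Fix $d\ge2$. There is a constant $C=C(d)$ such that for every $n\ge2$ and every density $f$ on $[0,1]^d$, with $\ell=1+\log(1/\phi(f))$,
\begin{equation}\label{free_low}
\E TSP_n\ \ge\ \frac{\gamma_d}{\ell^{1/d}}\cdot\frac{\phi(f)\,n^q}{1+C\ell^{-1/(d^2+1)}}-1.
\end{equation}
If $t_n\to0$ and $t_nn^q(\log(1/t_n))^{-1/d}\to\infty$, then
\begin{equation}\label{free_sharp}
\inf_{f:\ \phi(f)\ge t_n}\E TSP_n\ \sim\ \frac{\gamma_d\,t_n\,n^q}{(\log(1/t_n))^{1/d}}
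\end{equation}
as $n\to\infty$. Also,
\begin{equation}\label{free_all}
\inf_f\frac{1+\E TSP_n}{\phi(f)}\ \sim\ \frac{\gamma_d\,n^q}{(q\log n)^{1/d}}.
\end{equation}
Both relations remain true if the infima are restricted to densities of finite contrast.
\end{Theorem}

Several ingredients come from earlier work. Tours made of parallel lines and short spurs go back to Few (1955). Alon and Azar (1993) use rows of points at many scales to prove lower bounds for online Steiner trees, and our example is similar in spirit. Estimating distances to a connected set through the volume of its neighbourhoods is standard in the average distance problem; see Mosconi and Tilli (2005). For the exact constant we must also show that the edges which reach isolated nodes cannot serve as the road for other nodes. This is done in Lemmas~\ref{bad_lem} and~\ref{good_lem}. We use there the light spanners of Das, Narasimhan and Salowe (1995), and the idea of Jones (1990) that exceptional behaviour, summed over all scales, is controlled by length.

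Section~\ref{prelim} contains the construction and the general lower bound. Theorem~\ref{city_thm} is deduced in Section~\ref{pf_city} and Theorem~\ref{free_thm} in Section~\ref{pf_free}.

\section{Preliminary estimates}\label{prelim}

In this section $d\ge2$, and $C$ denotes a constant that depends only on $d$ and may change from line to line. For a finite set $P\subset\mathbb{R}^d$, let $TSP(P)$ be the length of a shortest closed curve through $P$. This is zero if $P$ has at most one node, and twice the distance between the nodes if it has two. All graphs have straight edges, and $L(\Gamma)$ is the total length of the edges of $\Gamma$.

\subsection*{Strips method}
For $H>0$, call the lines $\mathbb{R}\times\{y\}$, $y\in(H+2H\mathbb{Z})^{d-1}$, \emph{roads}. Let $\rho_H(x)$ be the distance from $x$ to the nearest road. If $P$ lies in an axis-parallel cube of side $r\ge H$, then
\begin{equation}\label{strips}
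TSP(P)\le\left(1+\frac{CH}{r}\right)\frac{r^d}{(2H)^{d-1}}+2\sum_{x\in P}\rho_H(x).
\end{equation}

\noindent\emph{Proof of (\ref{strips})}: The roads are the axes of the prisms $\mathbb{R}\times(y+[-H,H)^{d-1})$, which partition $\mathbb{R}^d$. The prisms that meet the cube form a rectangular array with at most $(r/(2H)+2)^{d-1}$ members. From each of their axes take the segment of length $r$ whose first coordinates are those of the cube.

A rectangular array has a Hamiltonian path. We can therefore traverse the segments in alternating directions, using links of length $2H$, and return to the start at a cost of at most $Cr$. The resulting closed curve has length at most
\[
\left(\frac r{2H}+2\right)^{d-1}(r+2H)+Cr,
\]
which is bounded by the first term in (\ref{strips}). Each $x\in P$ is visited by a perpendicular spur of length $\rho_H(x)$, traversed twice.\qed

\medskip
For $R\ge1$ define the periodic weight
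\begin{equation}\label{weight}
w_H(x)=\min\left\{R,\ \max\left\{1,\left(\frac{H}{\rho_H(x)}\right)^d\right\}\right\}.
\end{equation}
Let $m_R$, $J_R$ and $K_R$ be the averages over a period of $w_H$, $w_H^q$ and $w_H\rho_H/H$, respectively. They do not depend on $H$. As $R\to\infty$,
\begin{equation}\label{averages}
m_R\asymp R^{1/d},\qquad J_R\sim K_R\sim q\,\omega_{d-1}2^{1-d}\log R,
\end{equation}
where $\asymp$ means that the ratio is bounded above and away from zero. For $d=2$ and every $R\ge1$,
\begin{equation}\label{averages2}
J_R=1+\tfrac12\log R,\qquad K_R=J_R-\tfrac12.
\end{equation}

\noindent\emph{Proof of (\ref{averages}) and (\ref{averages2})}: Take $H=1$ and average over the cross-section $[-1,1]^{d-1}$, with the road at the origin. Let $z$ be the distance to the origin. On $R^{-1/d}\le z\le1$ the three functions are $z^{-d}$, $z^{1-d}$ and $z^{1-d}$, and the normalized volume element is $(d-1)\omega_{d-1}2^{1-d}z^{d-2}dz$. The rest of the cross-section contributes $O(R^{1/d})$ to $m_R$ and $O(1)$ to $J_R$ and $K_R$. This gives (\ref{averages}). For $d=2$, the rest is $z<R^{-1/2}$, which contributes exactly $1$ to $J_R$ and $\frac12$ to $K_R$.\qed

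\subsection*{Good and bad points}
Fix a finite set $P$ and write $T=TSP(P)$. For every $x\in\mathbb{R}^d$, whether or not it is a node, put
\[
h(x)=\min\{|x-y|:\ y\in P\setminus\{x\}\},
\]
with $\min\emptyset=\infty$. We use three known properties.

\medskip\noindent
$(a1)$ If $P$ has at least two nodes, then $\sum_{x\in P}h(x)\le T$. Adding a node $x$ to $P$ increases $T$ by an amount between $0$ and $2h(x)$.

\medskip\noindent
$(a2)$ The set of points within distance $u$ of a connected graph $\Gamma$ has volume at most $\omega_{d-1}u^{d-1}L(\Gamma)+\omega_du^d$.

\medskip\noindent
$(a3)$ There is a graph with vertex set $P$ and total length at most $CT$ in which any two nodes $y,z$ are joined by a path of length at most $2|y-z|$.

\medskip\noindent\emph{Proof of $(a1)$--$(a3)$}: Orient a shortest cycle. The edge leaving $x$ has length at least $h(x)$, which gives the first part of $(a1)$. The second part follows from the triangle inequality.

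For $(a2)$, begin with the ball around one vertex. Add the edges one at a time, each with an endvertex that is already present. An edge $e$ adds volume at most $\omega_{d-1}u^{d-1}|e|$.

Property $(a3)$ follows from the light spanner theorem of Das, Narasimhan and Salowe (1995); a complete proof is in Narasimhan and Smid (2007). It states that for every $t>1$, every finite subset of $\mathbb{R}^d$ is the vertex set of a graph whose path distances are at most $t$ times the Euclidean distances, and whose length is at most $C(d,t)$ times that of a minimum spanning tree. Take $t=2$, and note that a minimum spanning tree has length at most $T$.\qed

\medskip
Fix $0<\delta\le\frac14$. A node $y\in P\setminus\{x\}$ is \emph{near} $x$ if $|x-y|\le h(x)/\delta$. A point $x\in\mathbb{R}^d$ is \emph{good} if $h(x)<\infty$ and the following two conditions hold.

\medskip\noindent
$(g1)$ Any two nodes near $x$ are joined by a chain of nodes of $P\setminus\{x\}$ in which every step is shorter than $\delta h(x)$.

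\medskip\noindent
$(g2)$ Every node near $x$ is at distance less than $\delta h(x)$ from another node of $P\setminus\{x\}$.

\medskip\noindent
All other points are \emph{bad}. Both $h(x)$ and the property of being good depend on $P$ only through $P\setminus\{x\}$.

The integral of $h^{1-d}$ can receive a contribution of order $T$ from every dyadic range of values of $h$. Our first lemma shows that the bad points contribute only this order in total.

\begin{Lemma}\label{bad_lem}
For every $H>0$,
\begin{equation}\label{bad_est}
\int_{\{x\text{ bad},\ h(x)\le H\}}h(x)^{1-d}\,dx\le C\delta^{-(d+1)}(T+H).
\end{equation}
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{bad_lem}}: We repeatedly use $\int_{|x-y|\le u}|x-y|^{1-d}dx=d\omega_du$. This settles the case where $P$ has at most one node. Assume that it has at least two, and consider a bad point $x\notin P$.

Suppose first that $(g1)$ fails for two nodes near $x$. In the graph of $(a3)$ they are joined by a path of length at most $4h(x)/\delta$. This path must contain an edge $e$ with $|e|\ge\delta h(x)$. Choose in advance an endvertex $y_e$ of each edge. Then
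\[
|x-y_e|\le\frac{5h(x)}{\delta}\le\frac{5|e|}{\delta^2}.
\]
For a given $e$, the integral of $h^{1-d}$ over the points satisfying these inequalities is at most
\[
\left(\frac5\delta\right)^{d-1}\int_{|x-y_e|\le5|e|/\delta^2}|x-y_e|^{1-d}dx\le C\delta^{-(d+1)}|e|.
\]
By $(a3)$, the sum over all edges is at most $C\delta^{-(d+1)}T$.

Suppose next that $(g1)$ holds and $(g2)$ fails. Then exactly one node $y$ is near $x$, and $|x-y|=h(x)\le h(y)/\delta$. These points contribute at most $\sum_{y\in P}d\omega_dh(y)/\delta\le CT/\delta$, by $(a1)$.\qed

\medskip
The next lemma is the source of the exact constant. Its two terms correspond to the roads and the spurs in (\ref{strips}), and it says that every tour must pay for their sum.

\begin{Lemma}\label{good_lem}
Let $0<h_0\le H$, let $G$ be the set of good points with $h_0\le h(x)\le H$, and put $D=\omega_{d-1}\left(1+(d-1)\log(H/h_0)\right)$. Then
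\begin{equation}\label{good_est}
\frac1D\int_Gh(x)^{1-d}\,dx+2\sum_{x\in P\cap G}h(x)\le(1+C\delta)T+CH.
\end{equation}
\end{Lemma}

If $P$ has at most one node then $G$ is empty, so assume that it has at least two. Fix a shortest cycle. Let $Q$ be the set of good nodes $x\in P$ for which both edges of the cycle at $x$ have length at most $h(x)/\delta$. To prove the lemma we remove $Q$ and repair the cycle, using the following properties.

\medskip\noindent
$(b1)$ No two nodes of $Q$ are adjacent on the cycle.

\medskip\noindent
$(b2)$ For each $y\in P$ there is a node $y^*\in P\setminus Q$ with $|y-y^*|\le2h(y)$, where $y^*=y$ if $y\notin Q$.

\medskip\noindent
$(b3)$ There is a connected graph $\Gamma$ with vertex set $P\setminus Q$ such that
\begin{equation}\label{prune}
L(\Gamma)+2\sum_{x\in P\text{ good}}h(x)\le(1+7\delta)T.
\end{equation}

\noindent\emph{Proof of $(b1)$--$(b3)$}: Let $y$ be adjacent on the cycle to $x\in Q$. Then $y$ is near $x$, so $(g2)$ gives $h(y)<\delta h(x)\le\delta|x-y|$. Hence $y$ has an edge longer than $h(y)/\delta$, and $y\notin Q$. This proves $(b1)$.

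For $(b2)$, start at $y$ and move to a nearest other node for as long as the current node is in $Q$. By $(g2)$, each move multiplies $h$ by a factor less than $\delta$. Since $P$ is finite, the process stops at some $y^*\notin Q$. The distance travelled is at most $h(y)(1+\delta+\delta^2+\cdots)\le2h(y)$.

For $(b3)$, let $u_x$ and $v_x$ be the neighbours of $x\in Q$ on the cycle. They are distinct, because a good node can exist only if $P$ has at least three nodes. For every $x\in Q$, replace the two edges at $x$ by a \emph{temporary} edge $(u_x,v_x)$. By $(b1)$, the result is a connected multigraph on $P\setminus Q$. Its other edges have total length at most $T-2\sum_{x\in Q}h(x)$.

By $(g1)$, there is a chain of distinct nodes from $u_x$ to $v_x$ with steps shorter than $\delta h(x)$. Every node $y$ on this chain has $h(y)<\delta h(x)$. Replacing each $y$ by $y^*$, we obtain a chain from $u_x$ to $v_x$ that lies in $P\setminus Q$ and has steps shorter than $5\delta h(x)$.

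Now delete the temporary edges one at a time. If deleting $(u_x,v_x)$ disconnects the current graph, there are exactly two components, one containing $u_x$ and the other $v_x$. Some step of the chain for $x$ goes from one component to the other, and we add that single step as an edge. The final graph $\Gamma$ is connected, and
\[
L(\Gamma)+2\sum_{x\in Q}h(x)\le T+5\delta\sum_{x\in Q}h(x)\le\left(1+\tfrac52\delta\right)T,
\]
since $2\sum_{x\in Q}h(x)\le T$ by $(b1)$.

Finally, each good node $x\notin Q$ is an endvertex of an edge of the cycle longer than $h(x)/\delta$. An edge has two endvertices, so the sum of $h$ over these nodes is at most $2\delta T$. This proves (\ref{prune}).\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{good_lem}}: Let $x\in G\setminus P$ and let $y$ be a nearest node. By $(g2)$ and $(b2)$,
\[
|x-y^*|\le h(x)+2h(y)\le(1+2\delta)h(x).
\]
Since $y^*$ is a vertex of $\Gamma$, property $(a2)$ gives
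\[
v(t):=\vol\{x\in G:\ h(x)\le t\}\le(1+C\delta)\omega_{d-1}t^{d-1}L(\Gamma)+Ct^d.
\]
By Fubini's theorem,
\[
\int_Gh^{1-d}=\frac{v(H)}{H^{d-1}}+(d-1)\int_{h_0}^H\frac{v(t)}{t^d}\,dt\le(1+C\delta)D\,L(\Gamma)+CH.
\]
Divide by $D\ge\omega_{d-1}$ and use (\ref{prune}).\qed

\subsection*{Poissonization}
We now turn these deterministic estimates into a lower bound for the mean. Recall $q$ and $\gamma_d$ from (\ref{gamma}).

\begin{Lemma}\label{main_lem}
Let $A\subset\mathbb{R}^d$ be a bounded measurable set of volume $a>0$. Let $n\ge2$, and let $X_1,\dots,X_n$ be independent with a density $g$ that vanishes outside $A$. Put
\[
B=\int(ng)^q,\qquad \phi=\frac{B}{n^qa^{1/d}},\qquad \ell=1+\log\frac1\phi.
\]
Then
\begin{equation}\label{main_est}
\gamma_dB\le\ell^{1/d}\left(1+C\ell^{-1/(d^2+1)}\right)\left(\E\,TSP(\{X_1,\dots,X_n\})+a^{1/d}\right).
\end{equation}
\end{Lemma}

\noindent\emph{Proof of Lemma~\ref{main_lem}}: By H\"older's inequality, $\phi\le1$. Choose
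\begin{equation}\label{scales}
\delta=\tfrac14\,\ell^{-1/(d^2+1)},\qquad h_0=\frac Bn,\qquad H=\left(\frac aB\right)^{1/(d-1)}.
\end{equation}
Then $H/h_0=\phi^{-d/(d-1)}\ge1$, so the number $D$ of Lemma~\ref{good_lem} satisfies $D\le d\,\omega_{d-1}\ell$.

We may assume that $\gamma_dB\ge(a\ell)^{1/d}$, since otherwise (\ref{main_est}) is immediate. This assumption gives
\begin{equation}\label{small}
H\le Ca^{1/d}\ell^{-1/(d(d-1))}\le C\delta a^{1/d},\qquad n^{-1/2}\le C\phi^{1/(2q)}\le C\delta,
\end{equation}
where the last step uses $\phi=e^{1-\ell}$.

Let $\mathcal P$ be a Poisson process with intensity $\lambda=ng$, and write $\E_0$ for its expectation. Define $h$ and $G$ with respect to $\mathcal P$, and put $\tau=\E_0TSP(\mathcal P)$. The Mecke equation (Last and Penrose (2017), Theorem 4.1) gives
\begin{equation}\label{mecke}
\E_0\sum_{x\in\mathcal P}F(x,\mathcal P\setminus\{x\})=\E_0\int F(x,\mathcal P)\lambda(x)\,dx
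\end{equation}
for every nonnegative measurable $F$. Together with $(a1)$, this shows that
\begin{equation}\label{nn}
\E_0\int\lambda\min(h,H)\le\tau+H.
\end{equation}
The term $H$ covers the case where $\mathcal P$ has a single node.

We estimate $B=\int_A\lambda^q$ by splitting $A$ into $A\cap G$ and the three random sets
\[
A^{(1)}=A\cap\{h<h_0\},\qquad A^{(2)}=A\cap\{h>H\},
\]
\[
A^{(3)}=\{x\in A:\ x\text{ is bad},\ h_0\le h(x)\le H\}.
\]

\medskip\noindent\underline{Estimate on $G$}: The weighted arithmetic--geometric mean inequality gives $U+V\ge(dU)^{1/d}(V/q)^q$ for $U,V\ge0$. Therefore
\[
\frac{h^{1-d}}{D}+2\lambda h\ \ge\ \left(\frac dD\right)^{1/d}\left(\frac{2\lambda}q\right)^q\ \ge\ \gamma_d\,\ell^{-1/d}\lambda^q.
\]
Integrate over $G$ and take expectations. By (\ref{mecke}), $\E_0\int_G\lambda h=\E_0\sum_{x\in\mathcal P\cap G}h(x)$. Lemma~\ref{good_lem} then gives
\begin{equation}\label{on_G}
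\gamma_d\,\E_0\int_G\lambda^q\le\ell^{1/d}\big((1+C\delta)\tau+CH\big).
\end{equation}

\medskip\noindent\underline{Estimate off $G$}: For any positive weight $u$, possibly random, H\"older's inequality gives
\begin{equation}\label{holder}
\E_0\int_{A^{(i)}}\lambda^q\le\left(\E_0\int_{A^{(i)}}\lambda u\right)^q\left(\E_0\int_{A^{(i)}}u^{1-d}\right)^{1/d}.
\end{equation}
We bound the two expectations on the right in each case.
\begin{itemize}
\item On $A^{(1)}$ take $u=h_0$. The first is at most $nh_0=B$. The second is at most $C(\tau+H)$, by $(a2)$ applied to a shortest cycle.
\item On $A^{(2)}$ take $u=H$. The first is at most $\tau+H$, by (\ref{nn}). The second is at most $aH^{1-d}=B$.
\item On $A^{(3)}$ take $u=h$. The first is at most $\tau+H$, by (\ref{nn}). The second is at most $C\delta^{-(d+1)}(\tau+H)$, by Lemma~\ref{bad_lem}.
\end{itemize}
Adding these estimates and using Young's inequality,
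\begin{align*}
\E_0\int_{A\setminus G}\lambda^q
&\le CB^q(\tau+H)^{1/d}+(\tau+H)^qB^{1/d}+C\delta^{-(d+1)/d}(\tau+H)\\
&\le2\delta B+C\left(\delta^{-(d-1)}+\delta^{-1/(d-1)}+\delta^{-(d+1)/d}\right)(\tau+H).
\end{align*}
Each of the exponents $d-1$, $1/(d-1)$ and $(d+1)/d$ is at most $d-1+1/d$. By (\ref{scales}), $\delta^{-(d-1+1/d)}\le C\delta\ell^{1/d}$. Hence
\begin{equation}\label{off_G}
\E_0\int_{A\setminus G}\lambda^q\le2\delta B+C\delta\ell^{1/d}(\tau+H).
\end{equation}
Combining (\ref{on_G}) and (\ref{off_G}), and using $(1-2\delta)^{-1}\le1+4\delta$, we obtain
\begin{equation}\label{poisson}
\gamma_dB\le\ell^{1/d}\big((1+C\delta)\tau+CH\big).
\end{equation}

\medskip\noindent\underline{Return to $n$ nodes}: Extend the sample to an infinite independent sequence, and let $e_j=\E\,TSP(\{X_1,\dots,X_j\})$. By $(a1)$, this sequence is nondecreasing. For $j\ge n$, property $(a1)$ and exchangeability give
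\[
e_{j+1}-e_j\le2\,\E\min_{i\le n-1}|X_{j+1}-X_i|\le\frac{2e_n}{n}.
\]
If $Z$ is Poisson with mean $n$, then $\E(Z-n)_+=\frac12\E|Z-n|\le\frac12\sqrt n$. Therefore
\[
\tau=\E e_Z\le(1+n^{-1/2})e_n.
\]
Substituting this and (\ref{small}) into (\ref{poisson}) proves (\ref{main_est}).\qed

\section{Proof of Theorem~\ref{city_thm}}\label{pf_city}

Throughout this section $d=2$ and $a_n=Nr_n^2$ is the area of $A_n$.

\medskip\noindent\emph{Proof of (\ref{city_low}) in Theorem~\ref{city_thm}}: Apply Lemma~\ref{main_lem} with $A=A_n$ and $g=g_N$. Since $b_n=\sqrt{na_n}$, the quantities $B,\phi,\ell$ are those of (\ref{Bn}). Also $\gamma_2=\sqrt2$ and $\sqrt{a_n}=r_n\sqrt N$.\qed

\medskip\noindent\emph{Proof of (\ref{city_up}) in Theorem~\ref{city_thm}}: The road spacing has to shrink as $n$ grows, while $f$ must stay fixed. We therefore build a sequence of spacings into $f$, and let the position of the cities select one of them.

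For $j\ge1$, put $V_j=(2^{-j},2^{1-j}]\times[0,1]$ and $H_j=2^{-12j}$. With the weight (\ref{weight}), define
\[
f=\frac{w_{H_j}}{m_R}\quad\text{on }V_j,
\]
and let $f=1$ on the left side of $S$. The roads are horizontal and $1/(2H_j)$ is an integer, so $\int_{V_j}f=\vol(V_j)$. Thus $f$ is a density. Its infimum is $1/m_R$ and its supremum is $R/m_R$, so its contrast is $R$.

Below, $R$ is fixed and implied constants may depend on it. For large $n$ let $j=\lfloor\frac1{20}\log_2n\rfloor$ and $H=H_j$, and set
\[
r_n=\frac1{3\lfloor n^{2/5}\rfloor+1},\qquad s_n=2r_n,\qquad N=\left\lceil\frac{2H}{r_n}\sqrt{\frac{nJ_R}{m_R}}\right\rceil^2.
\]
Then $(1-r_n)/(r_n+s_n)=\lfloor n^{2/5}\rfloor$ is an integer, and
\begin{equation}\label{orders}
H\asymp n^{-3/5},\quad r_n\asymp n^{-2/5},\quad N\asymp n^{3/5},\quad a_n\sim\frac{4nH^2J_R}{m_R}\asymp n^{-1/5}.
\end{equation}
A $\sqrt N\times\sqrt N$ block of cities has side $O(n^{-1/10})$, whereas $V_j$ has width of order $n^{-1/20}$. For large $n$ we can therefore choose such a block inside $V_j$. It is well-connected, $s_n>r_n\sqrt2$, and
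\[
nr_n^2\asymp n^{1/5},\qquad \frac n{N^2}\asymp n^{-1/5},\qquad \frac{Ns_n}{b_n}=2\sqrt{\frac Nn}\asymp n^{-1/5}.
\]
So the sequence of cities is admissible.

Since $r_n/H\to\infty$, the averages of $w_H$, $\sqrt{w_H}$ and $w_H\rho_H/H$ over a city converge to $m_R$, $J_R$ and $K_R$, uniformly over the cities. Hence
\begin{equation}\label{city_av}
B_n\sim J_R\sqrt{\frac{na_n}{m_R}}\asymp n^{2/5},\qquad \E\rho_H(X_1)\sim\frac{HK_R}{m_R}.
\end{equation}

Apply (\ref{strips}) to the nodes of each city. Join the centres of the cities by a spanning tree whose edges have length $3r_n$, and join the centre of each nonempty city to one of its nodes. Traversing these connections twice merges the cycles at a cost of at most $8Nr_n=o(B_n)$. As $K_R\le J_R$, we get
\[
\E TSPC_n\le(1+o(1))\left(\frac{a_n}{2H}+\frac{2nHJ_R}{m_R}\right)+o(B_n).
\]
By (\ref{orders}) and (\ref{city_av}), both terms in the large bracket are asymptotic to $\sqrt{na_nJ_R/m_R}\sim B_n/\sqrt{J_R}$. Finally, $2/\sqrt{J_R}=\sqrt{8/(2+\log R)}$ by (\ref{averages2}).\qed

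\medskip\noindent\emph{Proof of (\ref{theta}) in Theorem~\ref{city_thm}}: The upper bound is (\ref{city_up}). For the lower bound, let $f$ have contrast at most $R$ and put $u=\sqrt{f/\inf f}$, so that $1\le u\le\sqrt R$. Writing a bar for the average over $A_n$, we have
\[
\phi_n^2=\frac{(\overline{u})^2}{\overline{u^2}}\ge\frac{\overline u}{\sqrt R}\ge\frac1{\sqrt R}.
\]
Therefore $\ell_n\le\ell_R:=1+\frac14\log R$, and $r_n\sqrt N/B_n=1/(\phi_n\sqrt n)\to0$. The function $\sqrt\ell\,(1+C\ell^{-1/5})$ is increasing, so (\ref{city_low}) gives
\[
\theta(R)\ge\frac{\sqrt{2/\ell_R}}{1+C\ell_R^{-1/5}}.
\]
The right side is asymptotic to $\sqrt{8/\log R}$ as $R\to\infty$.\qed

\medskip
These estimates also describe the typical tour, by the variance argument of Steele (1981). The discs of radius $h(X_i)/2$ around the nodes have disjoint interiors and lie in a square of side $1+\sqrt2$. The Efron--Stein inequality and $(a1)$ therefore give $\operatorname{var}(TSPC_n)\le4\,\E\sum_ih(X_i)^2\le30$. In particular, $(TSPC_n-\E TSPC_n)/B_n\to0$ in probability whenever $B_n\to\infty$, as it does in the example above.

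\section{Proof of Theorem~\ref{free_thm}}\label{pf_free}

\noindent\emph{Proof of (\ref{free_low}) in Theorem~\ref{free_thm}}: This is Lemma~\ref{main_lem} with $A=[0,1]^d$.\qed

\medskip\noindent\emph{Proof of (\ref{free_sharp}) in Theorem~\ref{free_thm}}: The function $\ell^{1/d}(1+C\ell^{-1/(d^2+1)})$ is increasing in $\ell$, so the right side of (\ref{free_low}) is increasing in $\phi(f)$. Evaluating it at $t_n$ gives the lower bound. The term $-1$ is negligible by the assumption on $t_n$.

For the upper bound, let $k\ge1$ be an integer, put $H=1/(2k)$, and let $f=w_H/m_R$ on $[0,1]^d$. The cube consists of whole periods, so $f$ is a density of finite contrast and $\phi(f)=J_R/m_R^q$. This expression is positive and continuous in $R$. It equals $1$ at $R=1$, and it tends to $0$ as $R\to\infty$ by (\ref{averages}). For large $n$ we can therefore choose $R=R(n)\to\infty$ so that $\phi(f)=t_n$. Again by (\ref{averages}),
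\begin{equation}\label{JK}
\log\frac1{t_n}\sim\frac qd\log R,\qquad J_R\sim K_R\sim d\,\omega_{d-1}2^{1-d}\log\frac1{t_n}.
\end{equation}

The strips estimate (\ref{strips}) with $r=1$ gives
\begin{equation}\label{free_strips}
\E TSP_n\le\left(1+\frac Ck\right)k^{d-1}+\frac{nK_R}{km_R}.
\end{equation}
Take $k=\lceil k_*\rceil$, where $k_*^d=nK_R/((d-1)m_R)$. Since $m_R^{-q}=t_n/J_R$, relation (\ref{JK}) shows that
\[
d\,k_*^{d-1}=\frac{d}{(d-1)^q}\cdot\frac{K_R^q}{J_R}\,t_nn^q\sim\frac{\gamma_d\,t_nn^q}{(\log(1/t_n))^{1/d}}.
\]
In particular $k_*\to\infty$. The right side of (\ref{free_strips}) is then asymptotic to $d\,k_*^{d-1}$, which proves (\ref{free_sharp}).\qed

\medskip\noindent\emph{Proof of (\ref{free_all}) in Theorem~\ref{free_thm}}: If $\phi(f)<n^{-q}$, the ratio in (\ref{free_all}) exceeds $n^q$. Otherwise $\ell\le1+q\log n$, and (\ref{free_low}) shows that the ratio is at least $(1-o(1))\gamma_dn^q(q\log n)^{-1/d}$, uniformly in $f$.

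For the upper bound, use the density just constructed with $t_n=n^{-q}\log n$. This sequence satisfies the assumptions of (\ref{free_sharp}), the density has $\phi(f)=t_n$, and $\log(1/t_n)\sim q\log n$. The densities used for both upper bounds have finite contrast, which proves the last assertion of the theorem.\qed

\end{document}
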